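# Learning to Design Is Not Always a Bandit Problem: The Second-Order Accuracy of Adaptive Experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given $n$ subjects, finitely many arms and a smooth estimand, how much accuracy is lost because the optimal design has to be learned? We measure the loss by the regret $n^2\,\mathrm{MSE}-nV^*$, where $V^*/n$ is the efficiency bound of the oracle design. For Neyman allocation the regret is polylogarithmic, and it has been proposed that adaptive design in general reduces to low switching bandit optimization. We show that the bandit rate $\sqrt n$ can be out of reach, and we identify the obstruction. In every analytic exponential-family model of constant rank, two batches give regret $O(n^{2/3})$. This rate is necessary, over all adaptive designs and all estimators, exactly when the estimand is somewhere curved in a direction that only suboptimal arms reveal. For Gaussian outcomes with unknown variances we prove a gap theorem: the regret is either $\Theta(n^{2/3})$ or $O(\sqrt n\log n)$, with an explicit criterion. For almost every estimand, nearly unbiased estimation then falls into exactly one of three classes, with exponents $0$, $1/2$ and $2/3$. The worst-case regret for dynamic treatment effects is $\Theta(n^{2/3})$.

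## 1. Introduction

### 1.1. Background

The best allocation of subjects usually depends on the parameters under study. For the average treatment effect (ATE), Neyman allocation needs the two outcome variances. Li, Simchi-Levi and Zhao (2024) show that learning them is almost free. Without covariates, their experiment updates its policy $O(\log n)$ times and performs as if only polylogarithmically many subjects had been lost. Their proof turns the design problem into a bandit problem. They propose this "learning to design" reduction as a general method, and ask whether it extends to dynamic treatment effects.

A small example suggests a difficulty. Suppose that the response to doses $-1,0,1$ is a concave quadratic, and we want the height of its peak. If the peak is at dose $0$, the oracle gives that dose to everyone. A real experimenter must spend some number $k$ of subjects on the outer doses to locate the peak, which leaves an error of order $1/k$ in its height. The mean squared error is roughly $1/(n-k)+1/k^2$, and the best choice wastes $k\approx n^{2/3}$ subjects. No finite-armed bandit is this expensive. It is not clear from this calculation whether a better sequential design, or a biased estimator, avoids the loss. So we ask:

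*For a general estimand, how fast can an adaptive experiment approach the oracle's accuracy, and which feature of the problem decides the rate?*

**Theorem (Informal).** The regret is always $O(n^{2/3})$. This order is attained exactly when the problem has a *blind point*, where the estimand is curved along directions invisible to the arms worth sampling. For Gaussian outcomes with unknown variances, every problem without a blind point has regret $O(\sqrt n\log n)$.

The table lists some consequences for Gaussian outcomes with arm means $\mu_a$. The first three rates hold up to logarithmic factors.

| Estimand | Minimax regret |
|---|---|
| ATE, $\mu_1-\mu_2$ | $1$ |
| Main effect in an additive $2\times2$ factorial | $\sqrt n$ |
| Ratio $\mu_1/\mu_2$, among nearly unbiased estimators | $\sqrt n$ |
| Direct plus mediated effect, $\mu_1+\mu_2\mu_3$ | $n^{2/3}$ |
| Peak of a quadratic dose response | $n^{2/3}$ |

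Section 2 sets up the problem. Section 3 develops the basic tools and the two-batch experiment. Section 4 gives a low switching algorithm and the lower bounds. Section 5 classifies Gaussian problems and treats dynamic treatments. Sections 6 and 7 discuss open questions and conclude. All proofs are in the appendix.

### 1.2. Literature Review

**Adaptive experimental design.** The closest work is Li, Simchi-Levi and Zhao (2024). Li and Simchi-Levi (2026) attain the efficiency bound for general smooth estimands with nonparametric nuisances, but their second-order rates concern linear functionals of the outcome means. Oracle designs for dynamic experiments, and procedures that learn them, appear in Glynn, Johari and Rasouli (2020) and Zhang and van der Laan (2026). Our models are finite dimensional, and we study second-order minimax rates for nonlinear estimands.

**Optimal design in nonlinear models.** Our oracle is the locally $c$-optimal design of Elfving (1952) and Chernoff (1953). Dette, Bornkamp and Bretz (2013) expand the variance of two-stage designs in regular cases. Pázman and Pronzato (2006) and Pronzato (2009) show that least squares can behave irregularly near singular optimal designs, and discuss regularizing them. We find the exact order of this difficulty and show that no estimator removes it.

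**Bandit learning.** Fontaine et al. (2021) study regret for the $A$-optimality criterion in linear models. A rate equivalent to $n^{2/3}$ arises in adaptive stratified sampling when a variance may approach zero (Carpentier, Munos and Antos 2015). Here it arises at regular interior parameters. Our three exponents are also those of learnable finite partial monitoring games (Bartók et al. 2014), although we use no result from that theory.

### 1.3. Technical Difficulties and Methodology Contribution

**Lower bounds for all estimators.** At second order, shrinkage can beat the Cramér–Rao bound, so bias cannot be ignored. We run the differential inequality of Hodges and Lehmann (1951) along least favorable curves. This shows that an estimator with small regret has small bias. A two-point comparison in the spirit of Brown and Low (1996) then applies.

**Exploration with an almost unbiased estimator.** We regularize the oracle design by a logarithmic barrier, which yields inverse gap weighting (Abe and Long 1999, Simchi-Levi and Xu 2022). Batches follow the count-doubling rule of Jaksch, Ortner and Auer (2010). Each batch is debiased by U-statistics, as in Robins et al. (2008). The resulting bound is a bandit term plus a curvature term.

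**The gap between $\sqrt n$ and $n^{2/3}$.** An inequality of the type introduced by Glaeser (1963) shows that, with scalar outcomes, curvature large enough to exceed the bandit term forces a blind point.

## 2. Problem Formulation

There are $A$ arms, a parameter $\theta$ in an open set $\Theta\subset\mathbb R^d$, and a real estimand $\psi(\theta)$. The outcome of arm $a$ follows a minimal exponential family whose natural parameter is interior. Its sufficient statistic $T_a$ has mean $m_a(\theta)$ and covariance $\Sigma_a(\theta)\succ0$. Put
$$J_a=Dm_a,\qquad I_a=J_a^\top\Sigma_a^{-1}J_a,\qquad c=\nabla\psi .$$
Thus $I_a$ is the Fisher information of arm $a$. The following holds throughout.

**Assumption 1.**
1. The maps $m_a$ and $\psi$ are real analytic, and $c$ never vanishes.
2. The map $\theta\mapsto(m_1,\dots,m_A)$ is injective, and $\sum_aI_a\succ0$.
3. For each set $S$ of arms, $\sum_{a\in S}I_a$ has constant rank on $\Theta$.

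Discrete covariates and multi-stage treatments are included by letting an arm be a treatment rule and its outcome be the subject's whole record.

An *experiment* assigns $n$ subjects one at a time, using past data and independent randomness, and then reports an estimator $\hat\psi$. Let $N_a$ be the number of subjects on arm $a$, and let $b(\theta)=\mathbb E_\theta\hat\psi-\psi(\theta)$.

A *design* is a probability vector $w$ on the arms. With $I_w=\sum_aw_aI_a$, define
$$V(w,\theta)=\sup_u\{2c^\top u-u^\top I_wu\},\qquad V^*(\theta)=\min_wV(w,\theta).$$
When $I_w$ is invertible, $V=c^\top I_w^{-1}c$. For the ATE, $V^*=(\sigma_1+\sigma_2)^2$.

Fix a known compact set $\Theta_0\subset\Theta$ with nonempty interior, and define
$$\mathrm{Reg}(\theta)=n^2\,\mathbb E_\theta(\hat\psi-\psi)^2-nV^*(\theta),\qquad \mathcal R_n=\inf_{\text{experiments}}\ \sup_{\theta\in\Theta_0}\mathrm{Reg}(\theta).$$
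Up to the factor $V^*$, regret is the number of subjects wasted relative to the oracle. A sequence of experiments is *nearly unbiased* if $\sup_{\Theta_0}|b|=O(1/(n\log^2n))$. All the experiments we construct are nearly unbiased.

Constants $C$ may depend on the model, $\psi$ and $\Theta_0$. Statements involving $n$ hold for all sufficiently large $n$.

## 3. A Warm-up: Two Batches Always Give Regret $n^{2/3}$

### 3.1. Decomposing the Regret

For a direction $u\in\mathbb R^d$, let $q_a(u)=u^\top I_au$ and
$$D(u)=2c^\top u-\max_aq_a(u),\qquad \Delta_a(u)=\max_{a'}q_{a'}(u)-q_a(u),\qquad \delta(u)=V^*-D(u)\ge0 .$$
We call $\Delta_a(u)$ the *gap* of arm $a$, and we call $u$ a *certificate* if $\delta(u)=0$. Let $S_u$ be the derivative of the experiment's log-likelihood in direction $u$, and let $r_u=n(\hat\psi-\psi)-S_u$.

**Lemma 1.** *Wherever the risk is finite, every $u$ satisfies*
$$\mathrm{Reg}+n\delta(u)=\underbrace{\sum_a\Delta_a(u)\,\mathbb EN_a}_{\text{bandit regret}}+\underbrace{\mathbb E r_u^2}_{\text{estimation remainder}}+\underbrace{2n\,\partial_ub}_{\text{bias term}} .\tag{1}$$
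*In particular, with $\bar w_a=\mathbb EN_a/n$,*
$$\mathrm{Reg}/n\ge2c^\top u-\sum_a\bar w_aq_a(u)-V^*+2\partial_ub .\tag{2}$$

This is the Cramér–Rao argument with its remainder kept. Li, Simchi-Levi and Zhao (2024) use the same expansion for unbiased ATE estimators.

For $0<\lambda\le1$, let $w_\lambda(\theta)$ minimize $V(w,\theta)-\lambda\sum_a\log w_a$ over designs.

**Lemma 2.** *Let $w=w_\lambda$, $u=I_w^{-1}c$ and $\nu=V(w)+A\lambda$. These are analytic in $\theta$, and*
$$q_a(u)+\lambda/w_a=\nu,\qquad V(w)\le V^*+A\lambda,\qquad\delta(u)\le A\lambda .$$
*On compact sets, $|u|\le C$ and $w_a\ge\lambda/C$. Certificates exist, and $V^*$ is locally Lipschitz.*

**Lemma 3.** *We have $\mathcal R_n\ge-C$. If an experiment has $\mathrm{Reg}\le R$ on $\Theta_0$, where $R\ge1$, then $|b|\le C\sqrt R/n$ on each compact subset of the interior of $\Theta_0$.*

So $V^*$ is the right benchmark even for biased estimators.

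### 3.2. An Estimator for One Batch

**Lemma 4.** *Fix an ordering of the arms. Near each point of $\Theta$ there are analytic coordinates $z_1,\dots,z_d$ with two properties. Each $z_i$ is a component of $m_{a(i)}$ for some arm $a(i)$. The law of an arm that precedes $a(i)$ does not depend on $z_i$.*

By compactness, finitely many such charts serve all orderings and all points of $\Theta_0$, each point lying a fixed distance inside its chart. We fix them once.

Take a pilot estimate $\tilde\theta\in\Theta_0$, and let $w,u$ be as in Lemma 2 at $\tilde\theta$. Order the arms by decreasing weight, use the corresponding chart, and write
$$\omega_i=w_{a(i)},\qquad h=z(\theta)-z(\tilde\theta),\qquad\|h\|^2=\sum_i\omega_ih_i^2 .$$
Let $g_a=w_a\Sigma_a^{-1}J_au$, evaluated at $\tilde\theta$, and define
$$L(z)=\psi(z)-\sum_ag_a^\top m_a(z).$$
The gradient of $L$ vanishes at $\tilde\theta$, because $I_wu=c$. Let $H$ be its Hessian there, and let $P$ be its Taylor polynomial of degree four.

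A *batch of length $\ell$* gives a fixed number $n_a\ge\max(\ell w_a,4)$ of new subjects to each arm and returns
$$\hat\psi=\sum_ag_a^\top\bar T_a+\hat P .\tag{3}$$
Here $\bar T_a$ is the batch mean and $\hat P$ is the U-statistic for $P(z)$. That is, each monomial in $z$ is replaced by the product of the matching components of the sufficient statistics, averaged over tuples of distinct subjects.

**Lemma 5.** *For $\theta,\tilde\theta\in\Theta_0$ we have $\mathbb E\hat\psi^2\le C$. If $|\theta-\tilde\theta|\le1/C$, then $|\mathbb E\hat\psi-\psi|\le C|h|^5$ and*
$$\ell^2\operatorname{Var}\hat\psi\le\ell U+C\sum_{i,j}\frac{(\partial_{ij}P)^2}{\omega_i\omega_j}+\frac{C\ell^2}{\min_in_{a(i)}^3},$$
*where the first-order variance $U$ satisfies*
$$U\le V^*(\theta)+C\Big(\lambda+\frac{\|h\|^2}{\lambda}+\sum_i\frac{(\partial_iP)^2}{\omega_i}+|h|^4\Big).$$
*The derivatives of $P$ are evaluated at $z(\theta)$.*

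Our pilots are least squares estimates. If arm $a$ has received $M_a$ subjects so far, with sample mean $\hat m_a$, take
$$\tilde\theta\in\arg\min_{\theta\in\Theta_0}\sum_aM_a|\hat m_a-m_a(\theta)|^2 .\tag{4}$$

**Theorem 1.** *Give $n_0=\lceil n^{2/3}\rceil$ subjects to every arm and compute (4). Then run one batch with $\lambda=n^{-1/3}$, $\ell=n-2A(n_0+1)$ and $n_a=\lceil\ell w_a\rceil+n_0$. The estimator (3) is nearly unbiased and has regret $O(n^{2/3})$ on $\Theta_0$.*

## 4. Optimal Adaptive Experiments for General Estimands

### 4.1. A Low Switching Experiment

Define the *curvature* of the problem by
$$\Gamma(\lambda)=\sup_{\tilde\theta\in\Theta_0}\ \max_{h\ne0}\frac{|h^\top Hh|}{h^\top I_{w_\lambda}h}.$$
It does not depend on the coordinates, since $H$ is a Hessian at a critical point.

**Algorithm 1** (inputs $\lambda$ and $n_0$).
1. Set $K=\lceil A\log_2n\rceil+1$ and $n'=n-(K+1)A(n_0+1)$. Give $n_0$ subjects to every arm.
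2. For $k=1,2,\dots$, until the batch lengths sum to $n'$:
   - Compute $\tilde\theta$ by (4) and set $w=w_\lambda(\tilde\theta)$.
   - Set $\ell_k=\min\{\min_aM_a/w_a,\ n'-\sum_{j<k}\ell_j\}$.
   - Give $\lceil\ell_kw_a\rceil+n_0$ subjects to arm $a$, and compute $\hat\psi_k$ by (3).
3. Report $\hat\psi=\sum_k\ell_k\hat\psi_k/n'$.

Every batch but the last at least doubles some $M_a$. So there are at most $K$ batches after the pilot, and at most $n$ subjects are used.

**Theorem 2.** *Algorithm 1 is nearly unbiased in both of the following cases.*

*(a) For $n_0=\lceil\sqrt n\rceil$ and any $\lambda\in[n^{-1/2},1]$,*
$$\sup_{\Theta_0}\mathrm{Reg}\le C\big\{n\lambda+\big(\lambda^{-1}+\Gamma(\lambda)^2\big)\log^2n\big\}.$$

*(b) Suppose that every optimal design at every point of $\Theta_0$ has invertible $I_w$, and that $V^*$ has a Lipschitz gradient near $\Theta_0$. For $\lambda=1/n$ and $n_0=\lceil\log^4n\rceil$, the regret is $O(\log^5n)$.*

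In part (a), the terms $n\lambda$ and $\lambda^{-1}$ form the usual bandit tradeoff. Only the curvature can push the regret above $\sqrt n\log n$.

### 4.2. Blind Points

Call an arm *free* at $\theta$ if its gap is zero under every certificate. The *fiber* at $\theta$ is the manifold of nearby parameters that give all free arms the same laws as $\theta$ does. The restriction of $\psi$ to the fiber always has zero gradient at $\theta$ (Appendix A.5).

**Definition 1.** The parameter $\theta$ is a *blind point* if the restriction of $\psi$ to the fiber has nonzero Hessian at $\theta$.

The next theorem is the main general result.

**Theorem 3.**

*(a) If the interior of $\Theta_0$ contains a blind point, then $\mathcal R_n\asymp n^{2/3}$.*

*(b) If $\Theta$ contains no blind point, then $\mathcal R_n=O(n^{2/3-\epsilon})$ for some $\epsilon>0$.*

The set $\Theta$ may be shrunk to any neighborhood of $\Theta_0$, so the criterion is local. Part (a) covers fully sequential designs and biased estimators. Near a blind point, one policy update gives the optimal rate, and no further adaptivity recovers the bandit rate.

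### 4.3. When the Bandit Rate Is Necessary

Call $\theta_0$ a *tie* if, for some $h$, some $\kappa>0$ and all small $\epsilon>0$,
$$V^*(\theta_0+\epsilon h)+V^*(\theta_0-\epsilon h)\le2V^*(\theta_0)-\kappa\epsilon .$$
Such a kink occurs where one optimal design overtakes another.

**Theorem 4.** *Let $\theta_0$ be an interior point of $\Theta_0$.*

*(a) If $\theta_0$ is a tie, nearly unbiased experiments have $\sup_{\Theta_0}\mathrm{Reg}\ge\sqrt n/C$. The same holds for all experiments if $c$ and the $I_a$ are invariant under translation along a certificate at $\theta_0$.*

*(b) Suppose that a smooth vector field $v$ has $J_av\equiv0$ for every arm free at $\theta_0$, and that $\nabla(\partial_v\psi)(\theta_0)\neq0$. Then nearly unbiased experiments have $\sup_{\Theta_0}\mathrm{Reg}\ge\sqrt{n/\log n}\,/C$.*

## 5. Classification and Applications

### 5.1. Gaussian Outcomes with Unknown Variances

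Let arm $a$ have law $N(\mu_a(\beta),\sigma_a^2)$, where $(\beta,\sigma)\in\mathcal B\times(0,\infty)^A$ and $\mathcal B\subset\mathbb R^p$ is open. Let $\psi=\psi(\beta)$, and assume that no $\nabla\mu_a$ vanishes.

A set $S$ of arms *spans* at $\beta$ if $\nabla\psi(\beta)$ lies in the span of $\{\nabla\mu_a(\beta):a\in S\}$. We use four conditions, none of which involves the variances.

- The pair $(\beta,S)$ is *critical* if $S$ spans at $\beta$ and its gradients have rank less than $p$.
- A critical pair is *curved* if $\psi$, restricted to the level set of $(\mu_a)_{a\in S}$ through $\beta$, has nonzero Hessian at $\beta$.
- A critical pair is *transversal* if $\nabla(\partial_v\psi)(\beta)\ne0$ for some smooth field $v$ tangent to these level sets.
- The problem is *redundant* if two different minimal sets span at some $\beta$.

In the next theorem, the upper bounds hold for every compact $\Theta_0$. Each lower bound holds once the interior of $\Theta_0$ contains a suitable point $(\beta,\sigma)$.

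**Theorem 5.**

*(a) If there is a curved pair, then $\mathcal R_n\asymp n^{2/3}$.*

*(b) If there is no curved pair, Algorithm 1 attains regret $O(\sqrt n\log n)$.*

*(c) If the problem is redundant or has a transversal pair, nearly unbiased experiments have worst-case regret $\Omega(\sqrt{n/\log n})$. If it is redundant and $\mu,\psi$ are linear, then $\mathcal R_n=\Omega(\sqrt n)$.*

*(d) If there is no critical pair, then either $A>p$ and the problem is redundant, or $A=p$ and Algorithm 1 attains regret $O(\log^5n)$.*

*(e) For Lebesgue-almost every polynomial $Q$ of degree at most two, the estimand $\psi+Q$ has a curved pair if it has a critical pair. Zeros of its gradient are removed from $\mathcal B$.*

Parts (a) and (b) need no genericity: every problem lies on one side of the gap. For almost every estimand, the regret exponent of nearly unbiased experiments is as follows.

| Geometry | Exponent |
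|---|---|
| No critical pair and $A=p$ | $0$ |
| No critical pair and $A>p$ | $1/2$ |
| Some critical pair | $2/3$ |

The examples in the introduction are quick to check.

- The ATE has $A=p=2$ and no critical pair.
- A main effect in an additive factorial is a linear contrast of either of two pairs of cells, so it is redundant.
- For $\mu_1/\mu_2$ with $\mu_2>0$, the critical pairs have $\mu_1=0$ and $S=\{1\}$. They are transversal, but the ratio is constant on the level set.
- For $\mu_1+\mu_2\mu_3$, the set $S=\{1\}$ is curved at $\mu_2=\mu_3=0$.
- The response $\beta_0+\beta_1x-\beta_2x^2$, with $\beta_2>0$, has peak $\beta_0+\beta_1^2/(4\beta_2)$. The middle dose gives a curved pair at $\beta_1=0$.

The gap does not extend to vector outcomes.

**Proposition 1.** *For every rational $\rho\in(1/2,2/3)$ there is a problem with two bivariate Gaussian arms and a polynomial estimand such that $\mathcal R_n=n^{\rho+o(1)}$.*

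### 5.2. Dynamic Treatment Effects

Suppose that each subject passes through finitely many stages of a finite Markov decision process. The transition probabilities are unknown, positive and stage dependent. The arms are the deterministic treatment rules, the outcome is the state trajectory, and $\psi$ is the difference between the values of two given regimes.

Each rule identifies the transitions of exactly those state-action pairs that it can visit, and this set does not depend on $\theta$. So Assumption 1 holds wherever $\nabla\psi\neq0$.

**Corollary 1.** *For every such dynamic treatment effect, two batches attain regret $O(n^{2/3})$. No experiment improves this order in general, even with two states, two actions and four stages.*

For finite models this answers the question of Li, Simchi-Levi and Zhao (2024). The optimal dynamic design can be learned, but at a higher worst-case price than in a bandit problem.

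## 6. Discussion of Potential Future Directions

**1. Shrinkage in the middle class.** Outside translation-invariant problems, our $\sqrt n$ lower bounds require near unbiasedness. We have not determined when biased estimators do better.

**2. Degenerate problems.** Theorem 5 bounds every problem without a curved pair, but it does not give the exact exponent for all nongeneric estimands.

**3. Growing dimension.** Our constants depend on the model and on $\Theta_0$. Their dependence on the number of arms, and the analogue of a blind point with nonparametric nuisances, remain open.

## 7. Concluding Remarks

Learning a design has two costs. Finding out which arms deserve subjects is a bandit problem. Correcting the curvature of the estimand may require subjects on arms that the oracle would never use. The second cost is negligible for the ATE. At a blind point it dominates, and every experiment wastes order $n^{2/3}$ subjects in the worst case.

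## Appendix

### A.1. Proofs of Lemmas 1–3

**Lemma 1.** The assignment probabilities do not involve $\theta$, and the sufficient statistics have exponential moments. Hence the likelihood ratio is a smooth function of the parameter with values in $L^2$. So $b$ is smooth and
$$\mathbb E[(\hat\psi-\psi)S_u]=c^\top u+\partial_ub .$$
The score is a sum of martingale differences, so $\mathbb ES_u=0$ and $\mathbb ES_u^2=\sum_aq_a(u)\mathbb EN_a$. Expanding $\mathbb Er_u^2$ gives
$$n^2\mathbb E(\hat\psi-\psi)^2=\mathbb Er_u^2+2nc^\top u-\sum_aq_a(u)\mathbb EN_a+2n\partial_ub .$$
Both claims follow. ∎

**Lemma 2.** The objective is strongly convex in $w$ and diverges at the boundary. Since $\partial V/\partial w_a=-q_a(u)$, the quantity $q_a(u)+\lambda/w_a$ does not depend on $a$ at the minimum. Averaging it with weights $w_a$ shows that it equals $\nu$. Analyticity follows from the implicit function theorem. Next,
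$$V(w)\ge V^*\ge D(u)\ge2V(w)-\nu=V(w)-A\lambda .$$
Thus $\nu\le C$ and $w_a\ge\lambda/\nu$. Also $|u|\le C$, because $q_a(u)\le\nu$ for all $a$ and $\sum_aI_a\succ0$.

Letting $\lambda\to0$ produces a bounded certificate. So locally $V^*=\max_{|u|\le C}D(u)$, which is Lipschitz. ∎

**Lemma 3.** Take the vector field $u(\theta)$ of Lemma 2 with $\lambda=1/n$. It is bounded uniformly in $n$. So its flow line through any point of a compact interior set stays in $\Theta_0$ for $|t|\le\tau$, with $\tau>0$ independent of $n$.

Let $f(t)=nb$ along this line, and suppose that $\mathrm{Reg}\le R$. Since $\mathbb Er_u^2\ge(\mathbb Er_u)^2=f^2$, identity (1) gives
$$2f'+f^2\le R+A .$$
If $R+A=-s^2$ with $s>0$, then $(\arctan(f/s))'\le-s/2$, so $s\le\pi/\tau$. This proves $\mathcal R_n\ge-C$.

Now let $R+A=s^2$ with $s>0$. If $y=-f-s$ is positive at $0$, then $y'\ge y^2/2$ from then on. As $y$ does not blow up by time $\tau$, we get $y(0)\le2/\tau$. Reversing time gives $f(0)-s\le2/\tau$. Hence $|f(0)|\le s+2/\tau$. ∎

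### A.2. Proofs of Lemmas 4 and 5

**Lemma 4.** List the components of the $m_a$ in the given order. Keep each one whose differential at the point is independent of those already kept. This yields $d$ functions, which form a chart onto a small cube. By constant rank, the differential of $m_a$ lies, throughout the cube, in the span of the differentials kept up to and including arm $a$. So $m_a$ depends only on those coordinates, and $m_a$ determines the law of the arm. ∎

When the arms are ordered by decreasing weight, an arm that depends on $z_i$ has $w_a\le\omega_i$. Let $h_{(a)}$ collect the coordinates of $h$ on which arm $a$ depends. Using $c=I_wu$ and $|g_a|\le Cw_a$, we obtain at $\tilde\theta$
$$w_a|h_{(a)}|^2\le\|h\|^2\asymp h^\top I_wh,\qquad|\partial_i\psi|\le C\omega_i,\qquad H_{ij}=\partial_{ij}\psi+O(\min(\omega_i,\omega_j)).\tag{5}$$
The lower bound on $h^\top I_wh$ holds because $h_i$ is a component of $J_{a(i)}h$. Consequently
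$$\Gamma(\lambda)\asymp\sup_{\tilde\theta\in\Theta_0}\max_{i,j}|H_{ij}|/\sqrt{\omega_i\omega_j}.\tag{6}$$

**Lemma 5.** The coefficients in (3) are bounded, so $\mathbb E\hat\psi^2\le C$. When $\theta$ lies in the chart, the bias is $P(z)-L(z)=O(|h|^5)$.

Center each sufficient statistic at its true mean and expand $\hat P$. The terms of order $k$ are derivatives $\partial_{i_1\cdots i_k}P(z)/k!$ times averages of products of centered statistics from $k$ distinct subjects. Two such products are uncorrelated unless they involve the same set of subjects. So terms of different orders are uncorrelated, and each average has second moment at most $C/\prod_ln_{a(i_l)}$.

The linear part of $\hat\psi$ is $\sum_a\gamma_a^\top(\bar T_a-m_a)$. Here $\gamma_a=g_a+e_a$, and $e_a$ has the entry $\partial_iP(z)$ in the position of each $z_i$ with $a(i)=a$, and zeros elsewhere. This proves the variance bound with
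$$U=\sum_a\gamma_a^\top\Sigma_a(z)\gamma_a/w_a .$$

Note that $\sum_aJ_a(z)^\top\gamma_a=c(z)+\nabla(P-L)(z)=c(z)+O(|h|^4)$. For any bounded $u$, put $\phi_a(z)=\Sigma_a(z)^{-1}J_a(z)u$. Completing the square gives
$$U=\sum_a\frac{|\Sigma_a^{1/2}(\gamma_a-w_a\phi_a(z))|^2}{w_a}+2c(z)^\top u-\sum_aw_aq_a(u,z)+O(|h|^4).\tag{7}$$
Take the $u$ of Lemma 2 at $\tilde\theta$, held constant in the chart. Then $|\gamma_a-w_a\phi_a(z)|\le Cw_a|h_{(a)}|+|e_a|$. So the first sum is at most $C\|h\|^2+C\sum_i(\partial_iP)^2/\omega_i$.

The next two terms equal $D(u,z)+\sum_aw_a\Delta_a(u,z)$, and $D(u,z)\le V^*(\theta)$. By (5),
$$\Big|q_a(u,z)-\nu+\frac\lambda{w_a}\Big|\le C|h_{(a)}|\le\frac{C\|h\|}{\sqrt{w_a}}\le\frac\lambda{w_a}+\frac{C\|h\|^2}\lambda .$$
Thus $\Delta_a(u,z)\le2\lambda/w_a+C\|h\|^2/\lambda$. Summing with weights $w_a$ completes the proof. ∎

### A.3. Proof of Theorem 1

The estimator (4) satisfies
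$$\sum_aM_a|m_a(\tilde\theta)-m_a(\theta)|^2\le4\sum_aM_a|\hat m_a-m_a(\theta)|^2 .\tag{8}$$
An injective immersion has a Lipschitz inverse on the image of a compact set. Hence $\mathbb E|\tilde\theta-\theta|^k\le C_kn_0^{-k/2}$ for every $k$, and the event $|\tilde\theta-\theta|>1/C$ is negligible.

Apply Lemma 5 with $\partial_iP=O(|h|)$, $\partial_{ij}P=O(1)$ and $\omega_i\ge\lambda/C$. The bias is $O(n_0^{-5/2})$, and
$$\ell^2\,\mathbb E(\hat\psi-\psi)^2\le\ell V^*+C\Big(n\lambda+\frac n{\lambda n_0}+\frac1{\lambda^2}+\frac{n^2}{n_0^3}\Big)\le\ell V^*+Cn^{2/3}.$$
Multiplying by $(n/\ell)^2$ adds $O(n-\ell)=O(n^{2/3})$. ∎

### A.4. Proof of Theorem 2

Apply Bernstein's inequality to each arm and each sample size between $n_0$ and $n$. Outside an event of probability $n^{-20}$, the right side of (8) is at most $C\log n$ at the start of every batch. Whether this bound has held so far is known when a batch starts, and conditional second moments are always bounded. So batches that start after a failure contribute $O(n^{-5})$ to the expectations below, and we ignore them.

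Since $M_a\ge\max(n_0,\ell_kw_a)$, batch $k$ has
$$\ell_k\|h\|^2\le C\log n,\qquad n_0|h|^2\le C\log n .\tag{9}$$
Write $\ell_k(\hat\psi_k-\psi)=\xi_k+\zeta_k$, where $\zeta_k$ is the conditional mean given the past. The $\xi_k$ are martingale differences, and $n'(\hat\psi-\psi)=\sum_k(\xi_k+\zeta_k)$.

**Part (a).** We have $\nabla P=Hh+O(|h|^2)$ and $\nabla^2P=H+O(|h|)$. Lemma 5 and (6) bound the conditional variance of $\xi_k$ by
$$\ell_kV^*+C\Big\{\ell_k\lambda+(\lambda^{-1}+\Gamma^2)\ell_k\|h\|^2+\frac{\ell_k|h|^4}\lambda+\Gamma^2+\frac{|h|^2}{\lambda^2}+\frac{\ell_k^2}{n_0^3}\Big\}.$$
Use (9) and $n_0\ge\sqrt n\ge1/\lambda$, and sum over $O(\log n)$ batches. This gives
$$\sum_k\mathbb E\xi_k^2\le n'V^*+C\{n\lambda+(\lambda^{-1}+\Gamma^2)\log^2n\}.$$
Also $\sum_k|\zeta_k|\le Cn^{-1/4}\log^{5/2}n$. This gives near unbiasedness, and by Cauchy–Schwarz the cross term is absorbed in the bound. Multiplying by $(n/n')^2$ adds $O(\sqrt n\log n)$, which is at most $C(n\lambda+\lambda^{-1}\log^2n)$.

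**Part (b).** The function $V$ is lower semicontinuous. So every limit of $w_\lambda(\tilde\theta)$, as $\lambda\to0$ and $\tilde\theta$ converges, is an optimal design. Hence $I_{w_\lambda}$ is uniformly positive definite for small $\lambda$, and $\omega_i\ge1/C$ by (5).

Regard $U$ as a function of $h$. Its second derivatives are bounded, because each arm has either $w_a\ge1/C$ or $\gamma_a=g_a=O(w_a)$. Formula (7) with a certificate at $z$ gives $U-V^*\ge-C|h|^4$. At $h=0$ we have $U-V^*\le A\lambda$. The second difference of $U-V^*$ at $-h,0,h$ is $O(|h|^2)$. Therefore
$$U-V^*\le2A\lambda+C|h|^2 .$$
By Lemma 5 and (9), the conditional variance of $\xi_k$ is at most $\ell_kV^*+C\log n$.

Let $t_k=n_0+\sum_{j<k}\ell_j$. All pilots are close to $\theta$, so the chart of each earlier batch contains both $\theta$ and the current pilot. Every coordinate of that chart had weight at least $1/C$. Hence (8) gives $t_k|h|^2\le C\log n$ in batch $k$, and so
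$$|\zeta_k|\le C\ell_k|h|^5\le Ct_k^{-3/2}\log^{5/2}n .$$
Since $t_k\ge\log^4n$, we get $\sum_k|\zeta_k|=O(\log^{-2}n)$ and $|\zeta_k|\le Ct_k^{-1/2}$.

For $j\ge k$ we have $\mathbb E\xi_j\zeta_k=0$. For $j<k$ we have $\mathbb E|\xi_j\zeta_k|\le C\,\mathbb E(|\xi_j|/\sqrt{t_{j+1}})\le C$, because $t_{j+1}$ is known before batch $j$. So $\mathbb E(n'(\hat\psi-\psi))^2\le n'V^*+C\log^2n$. Finally, $n-n'=O(\log^5n)$. ∎

### A.5. Proof of Theorem 3

We use one observation repeatedly. On a segment $\{z+tu:0\le t\le\tau\}$,
$$\big|\text{average of }\partial_ub\big|\le2\sup|b|/\tau .\tag{10}$$

**Setup.** Fix $\theta_0$ with free set $F$. The certificates form a convex set on which $\max_aq_a=V^*$, since each certificate is optimal under rescaling. The $q_a$ are convex. So an average of certificates gives a certificate $u$ with positive gaps on all arms outside $F$.

Use Lemma 4 with the free arms first, and put $\theta_0$ at the origin. The fiber is then a coordinate subspace, and translating along it does not change the law of any free arm. For $v$ in this subspace and small $|t|$, the vector $u+tv$ has the same value of $\max_aq_a$ as $u$. Optimality of $u$ gives $\partial_v\psi(0)=0$.

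Let $N'=\sum_{a\notin F}N_a$. We hold $u$ constant in these coordinates. The gaps outside $F$ stay bounded below near the origin, and $\delta(u,z)\le C|z|$.

**Part (a).** The upper bound is Theorem 1. Let $\theta_0$ be blind, and choose $v$ in the fiber with $|\partial_v^2\psi(0)|=2$. Let $M\ge1$ and $\eta\le1$ be constants to be chosen. The constants $C$ below do not depend on them.

Suppose that $\mathrm{Reg}\le\eta^4n^{2/3}$ on $\Theta_0$. By Lemma 3, $|b|\le C\eta^2n^{-2/3}$ near the origin. Let $G(z)\ge0$ be the sum of the first two terms on the right of (1). Consider the parallel segments
$$z_t=tu,\qquad z_t'=tu+Mn^{-1/3}v,\qquad0\le t\le\eta n^{-1/3}.$$
By (1) and (10), the average of $G(z_t)$ is at most $C\eta n^{2/3}$, and the average of $G(z_t')$ is at most $CMn^{2/3}$. By Markov's inequality, both bounds hold at a common $t$ with larger constants. Write $z,z'$ for the two points. Then
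$$\mathbb E_zN'\le C\eta n^{2/3},\qquad\mathbb E_zr_u(z)^2\le Cn^{2/3},\qquad\mathbb E_{z'}r_u(z')^2\le CMn^{2/3}.$$

The free arms have the same laws and the same scores at $z$ and $z'$. For each other arm, the divergence per subject is $O(M^2n^{-2/3})$, and the two scores differ by $O(Mn^{-1/3})$ in $L^1$. So
$$\mathrm{KL}(\mathbb P_z\|\mathbb P_{z'})\le C\eta M^2,\qquad\mathbb E_z|S_u(z)-S_u(z')|\le C\eta Mn^{1/3}.$$
If $\eta M^2$ is small enough, Pinsker's and Markov's inequalities give one data set on which
$$|r_u(z)|+|r_u(z')|+|S_u(z)-S_u(z')|\le C\sqrt M\,n^{1/3}.$$
By the definition of $r_u$, the left side is at least $n|\psi(z')-\psi(z)|$. By Taylor's formula, this is at least $(M^2-C\eta M-o(1))n^{1/3}$. Taking $M$ large and then $\eta$ small gives a contradiction.

**Part (b).** Enlarge $\Theta_0$ to a finite union of closed cubes in $\Theta$. We first show that $\lambda\Gamma(\lambda)\to0$.

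Take $\lambda_k\to0$ and $\tilde\theta_k\in\Theta_0$. Along a subsequence, the ordering and chart are fixed, $\tilde\theta_k\to\theta$, the vectors $u$ converge, and $\lambda_k/w_a\to\Delta_a$ for each $a$. By Lemma 2, the limit of $u$ is a certificate at $\theta$ with gaps $\Delta_a$. By (5),
$$\lambda_k|H_{ij}|/\sqrt{\omega_i\omega_j}\ \to\ |\partial_{ij}\psi(\theta)|\sqrt{\Delta_{a(i)}\Delta_{a(j)}} .$$
If both gaps are positive, every arm free at $\theta$ eventually has larger weight than $a(i)$ and $a(j)$. The coordinate directions $i$ and $j$ then lie in the fiber. Since $\theta$ is not blind, $\partial_{ij}\psi(\theta)=0$. So the limit is always zero, and (6) proves the claim.

The pair $(w_\lambda,u)$ is determined by polynomial conditions in $\lambda$, $c$ and the $I_a$. Hence $\Gamma$ is first-order definable from analytic functions restricted to compact cubes. Near $0$, such a function of one variable is either zero or asymptotic to a nonzero multiple of a rational power (van den Dries 1986). So $\Gamma(\lambda)\le C\lambda^{\alpha-1}$ for some $\alpha\in(0,1/2]$. Theorem 2(a) with $\lambda=n^{-1/(3-2\alpha)}$ gives
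$$\mathcal R_n\le Cn^{(2-2\alpha)/(3-2\alpha)}\log^2n ,\tag{11}$$
and this exponent is less than $2/3$. ∎

### A.6. Proof of Theorem 4

**Part (a).** Let $u$ be a certificate at $\theta_0$. Put $\epsilon=\eta/\sqrt n$ and $\theta_t^\pm=\theta_0+tu\pm\epsilon h$. The divergence between the experiments at $\theta_t^+$ and $\theta_t^-$ is at most $C\eta^2$. So their expected allocations $\bar w$ differ by at most $C\eta$.

Add (2) at these two points, and expand $c$ and $q_a$ around $\theta_0+tu$. The terms linear in $\epsilon$ cancel up to $C\eta\epsilon$. The tie condition and the Lipschitz continuity of $D$ and $V^*$ give
$$\frac{\mathrm{Reg}(\theta_t^+)+\mathrm{Reg}(\theta_t^-)}n\ge\kappa\epsilon-C\eta\epsilon-C\epsilon^2-Ct+2\partial_ub(\theta_t^+)+2\partial_ub(\theta_t^-).$$
Fix $\eta$ small and average over $0\le t\le\eta\epsilon$. For a nearly unbiased experiment, (10) makes the bias terms $o(\epsilon)$. This proves the first claim.

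In the invariant case the term $Ct$ is absent, so we may average over a segment of fixed length. Let $R=\max(1,\sup_{\Theta_0}\mathrm{Reg})$. Lemma 3 and (10) give $2R\ge\sqrt n/C-C\sqrt R$, which proves the second claim.

**Part (b).** Use the setup of A.5. Since $\nabla\psi(0)$ vanishes on the fiber, we may replace $v$ by the constant vector $v(0)$. Choose $h$ with $\partial_h\partial_v\psi(0)=1$.

Let $\epsilon=(n\log n)^{-1/2}$, and suppose that $\mathrm{Reg}\le\eta n\epsilon$ on $\Theta_0$. On segments with $\tau=\eta\epsilon$, the bound (10) is $o(\epsilon)$. Averaging (1) over the points $tu$ gives a point $z$ with $|z|\le C\epsilon$ and $\mathbb E_zN'\le C\eta n\epsilon$.

Put $u'=u+Mv$ and $z'=\epsilon h+tu'$, where $0\le t\le\eta\epsilon$. Let $k=\log n$. By successive conditioning, the likelihood ratio of $z'$ to $z$ has $k$-th moment at most $\exp(C_Mnk^2\epsilon^2)=e^{C_Mk}$. Hölder's inequality and $N'\le n$ give
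$$\mathbb E_{z'}N'\le C_Mn^{1/k}(\mathbb E_zN')^{1-1/k}\le C_M(1+\eta n\epsilon).$$
For free arms $q_a(u')=q_a(u)$. Averaging (2) for $u'$ over the points $z'$ therefore yields
$$\eta\epsilon\ge2M\epsilon-C\epsilon-C_M\eta\epsilon-o(\epsilon),$$
where $C$ does not depend on $M$. Taking $M$ large and then $\eta$ small gives a contradiction. ∎

### A.7. Proof of Theorem 5

**Lemma 6.** *Let $f$ be $C^3$ on an open set, with partial derivatives $f_i$ and $f_{ij}$. Suppose that for all $i,j$, possibly equal, $f_{ij}=0$ wherever $f_i=f_j=0$. Then on compact subsets*
$$f_{ij}^2\le C(|f_i|+|f_j|).$$

*Proof.* Fix $x$ in the compact set, and suppose that $\gamma=|f_{ij}(x)|>0$. There is a uniform $\kappa>0$ such that the cube of radius $\kappa\gamma$ around $x$ lies in the domain, and every second derivative varies on it by at most $\gamma/8$.

If $i=j$, then $|f_{ii}|\ge\gamma/2$ on the cube, so $f_i$ has no zero there. Moving along coordinate $i$ shows that $|f_i(x)|\ge\kappa\gamma^2/2$.

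Let $i\ne j$. If $|f_{ii}(x)|$ or $|f_{jj}(x)|$ is at least $\gamma/8$, apply the first case. Otherwise, freeze the other coordinates and consider, on the square of radius $\kappa\gamma$ in coordinates $(i,j)$, the map
$$y\mapsto y-\big(f_j(y),f_i(y)\big)/f_{ij}(x).$$
It is a $\tfrac12$-contraction in the maximum norm. If $|f_i(x)|$ and $|f_j(x)|$ were both at most $\kappa\gamma^2/2$, it would map the square into itself. Its fixed point would have $f_i=f_j=0$ and $f_{ij}\ne0$, contrary to the hypothesis. ∎

**Choosing the variances.** Let $(\beta,S)$ be critical. Set $\sigma_a=1$ on $S$, and take a certificate $u$ for the problem restricted to $S$. It exists because $S$ spans. The matrices $I_a$ are block diagonal in $(\beta,\sigma)$, so we may take its $\sigma$-components to be zero. Now take $\sigma_a$ large for $a\notin S$. Then $u$ is a certificate for the full problem with positive gaps outside $S$. So all free arms lie in $S$.

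**Part (a).** For these variances, the fiber contains the level set of $(\mu_a)_{a\in S}$ with $\sigma$ fixed. A curved pair therefore gives a blind point, and Theorem 3(a) applies.

**Part (b).** Take $T_a=(Y,Y^2)$. Each chart of Lemma 4 consists of all second moments and of the means $\mu_i$, $i\in B$, for a set $B$ of $p$ arms with independent gradients. The estimand depends only on these means.

If $\partial_i\psi=\partial_j\psi=0$ at a point, then $B\setminus\{i,j\}$ is critical there. It is not curved, so $\partial_{ij}\psi=0$. Lemma 6 and (5) now give
$$\frac{H_{ij}^2}{\omega_i\omega_j}\le C+C\,\frac{\omega_i+\omega_j}{\omega_i\omega_j}\le\frac C\lambda .$$
By (6), $\Gamma(\lambda)^2\le C/\lambda$. Apply Theorem 2(a) with $\lambda=(\log n)/\sqrt n$.

**Part (c).** For a transversal pair, choose the variances as above and apply Theorem 4(b).

For a redundant problem, we use Elfving's formula. Here $V(w)$ is the minimum of $\sum_ax_a^2\sigma_a^2/w_a$ subject to $\sum_ax_a\nabla\mu_a=\nabla\psi$. Optimizing over $w$ gives
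$$\sqrt{V^*}=\min\Big\{\sum_a|x_a|\sigma_a:\ \sum_ax_a\nabla\mu_a=\nabla\psi\Big\}.$$
This linear program has a solution supported on a minimal spanning set. So for fixed $\beta$, $\sqrt{V^*}$ is a minimum of linear functions of $\sigma$, one for each minimal set. Each is the unique minimum when the variances outside its set are large. With two minimal sets there is a concave kink, which is a tie, and Theorem 4(a) applies.

If $\mu$ and $\psi$ are linear, then $c$ and the $I_a$ do not depend on $\beta$. They are thus invariant along a certificate with zero $\sigma$-components.

**Part (d).** Without critical pairs, the minimal spanning sets are exactly the bases. If $A>p$ there are at least two of them. If $A=p$, no $\partial\psi/\partial\mu_a$ vanishes. Then the optimal design has full support, and $V^*=(\sum_a|\partial\psi/\partial\mu_a|\sigma_a)^2$ is analytic. Apply Theorem 2(b).

**Part (e).** Every critical set extends to a set $S$ of rank $p-1$. Cover $\mathcal B$ by countably many open sets, each carrying a nonvanishing smooth field $v$ tangent to the level sets of $(\mu_a)_{a\in S}$. Put $F_1=\partial_v(\psi+Q)$ and $F_2=\partial_vF_1$. The pair $(\beta,S)$ is critical when $F_1(\beta)=0$, and curved when also $F_2(\beta)\ne0$.

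For each $\beta$, the affine map $Q\mapsto(F_1,F_2)(\beta)$ is onto $\mathbb R^2$. By the parametric form of Sard's theorem, $(0,0)$ is a regular value of $\beta\mapsto(F_1,F_2)$ for almost every $Q$. So any zero of $F_1$ is curved or has curved zeros arbitrarily close to it. ∎

### A.8. Proof of Proposition 1

Choose integers $2\le k<j/2$ such that $\alpha=k/j$ satisfies $\rho=(2-2\alpha)/(3-2\alpha)$. Let the arms have identity covariance and means $(t,s)$ and $(x,y)$. Let
$$\psi=t+s^jx+s^ky^2,\qquad\Theta_0=[-1,1]^4 .$$

The relation $c=I_wu$ gives $w_1\ge1/C$ and $w_2\ge(\lambda+|s|^j)/C$. Hence
$$\Gamma(\lambda)\le C\lambda^{-1/2}+C\sup_s\frac{|s|^k}{\lambda+|s|^j}\le C\lambda^{\alpha-1},$$
and the upper bound follows as in (11).

For the lower bound, suppose that $\mathrm{Reg}\le R$ with $1\le R\le n^{2/3}$. Let $u$ be the unit vector along $t$. It has $D(u)=1$ and gaps $(0,1)$ everywhere. Take $s=(R/n)^{1/j}$, $x=0$ and $y\in\{0,\eta R^{-1/2}\}$, and put $X=ns^k/R$.

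Here $\sqrt{V^*}$ is the sum of the norms of the two blocks of $\nabla\psi$. So $n\delta(u)\le CR$ at the first value of $y$, and $n\delta(u)\le C(R+X\sqrt R)$ at the second. Average (1) over $0\le t\le1/2$, using Lemma 3 and (10). At some $t$, the quantity $G$ of A.5 obeys these same two bounds.

In particular $\mathbb EN_2\le CR$ at the first point, so the divergence between the two points is at most $C\eta^2$. Their scores $S_u$ coincide, and their remainders $r_u$ differ by $\eta^2X$. For a small fixed $\eta$, the argument of A.5 gives $X^2\le C(R+X\sqrt R)$. Thus $X\le C\sqrt R$, which means $R\ge n^\rho/C$. ∎

### A.9. Proof of Corollary 1

The upper bound is Theorem 1. For the lower bound we exhibit a blind point.

The initial state $s_1$ is fixed. Taking action $a$ in state $s$ at stage $k$ leads to $s_{k+1}=1$ with probability $p_k(s,a)$, and to $s_{k+1}=0$ otherwise. The estimand is the difference in $\mathbb P(s_5=1)$ between the action sequences $(0,1,0,1)$ and $(0,0,0,0)$. Let $\Theta_0=[0.05,0.95]^{14}$. Consider the point at which every transition probability is $1/2$, except
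$$p_1(s_1,1)=p_2(1,1)=p_3(1,1)=0.6,\qquad p_2(0,1)=0.4,\qquad p_4(0,0)=p_4(0,1)=0.1 .$$

Under action $0$, the law of $s_4$ does not depend on $s_3$. So the derivatives of $\psi$ in the parameters of stages 1 and 2 vanish. The two regimes give the same law to $s_3$ and the same values to $s_4$, so the stage 3 derivatives cancel. The derivative in $p_4(s,a)$ is $(2a-1)/2$.

The largest achievable value of $\mathbb P(s_4=1)$ is $\pi_1=0.556$. Any rule that attains it takes action $1$ at stage 1, and also at stage 3 in state $1$. Put $\pi_0=1-\pi_1$. The standard deviations of $s_5$ given $s_4=1$ and $s_4=0$ are $\sigma_1=0.5$ and $\sigma_0=0.3$.

Let $u$ have the entry $(2a-1)\sigma_s^2/\pi_s$ at $p_4(s,a)$, and zeros elsewhere. For any rule,
$$q(u)=\sum_s\mathbb P(s_4=s)\,\sigma_s^2/\pi_s^2 .$$
This is strictly increasing in $\mathbb P(s_4=1)$, because $\sigma_1/\pi_1>\sigma_0/\pi_0$. Hence $D(u)=\sum_s\sigma_s^2/\pi_s$. This equals the variance $V$ of the design that maximizes $\mathbb P(s_4=1)$ and randomizes the last action evenly. So $u$ is a certificate, and every free arm maximizes $\mathbb P(s_4=1)$.

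It follows that the plane $p_1(s_1,0)=\tfrac12+x$, $p_3(1,0)=\tfrac12+y$ lies in the fiber. On this plane the two regimes have $\mathbb P(s_3=1)$ equal to $\tfrac12+0.2x$ and $\tfrac12$. Therefore $\psi=0.4\cdot y\cdot0.2x=0.08\,xy$. The point is blind, and Theorem 3(a) applies. ∎
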